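# Agnostic Learning under Bounded Exchangeability: A Threshold at $\sqrt n$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wimmer showed that halfspaces over $\{0,1\}^n$ are agnostically learnable in time $n^{O(1/\epsilon^4)}$ under every permutation-invariant distribution. We determine how much of this symmetry is needed. Call a distribution *$k$-wise exchangeable* if all $k$-tuples of distinct coordinates have the same joint law. For every fixed $\gamma>0$, we construct an exactly $n^{1/2-\gamma}$-wise exchangeable distribution under which statistical query learning has complexity $n^{\Omega(\log n/\log\log n)}$. This holds at constant error, even when the distribution is known.

The exponent $1/2$ is optimal. For $k\ge\sqrt n/\epsilon^2$ we recover the bound $n^{O(1/\epsilon^4)}$, using features that depend on the distribution and are given to the learner as advice. Some such dependence is unavoidable. A single feature space that approximates halfspaces in $L_1$, to a small constant error, under all $k$-wise exchangeable distributions has dimension $\exp(\Omega(\sqrt{n/k}))/O(\sqrt n)$.

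**Key Words and Phrases:** Learning theory, exchangeability, statistical queries, polynomial approximation

## 1. INTRODUCTION

This article has three contributions.

- We show that the learning theorem of Wimmer [2016] fails, for all statistical query algorithms, when symmetry is required only of marginals on $n^{1/2-\gamma}$ coordinates.
- We show that his method, regression over a fixed feature space, loses its approximation guarantee much earlier, once the marginals have size $o(n/\log^2n)$.
- We show that marginals of size $\Omega(\sqrt n)$ suffice for learning a halfspace to fixed accuracy in polynomial time, given advice that depends only on the distribution.

There are two known ways to relax the uniform distribution on the cube and still learn halfspaces agnostically. Wimmer [2016] gives up independence and keeps permutation invariance. Kane et al. [2013] give up invariance and keep $k$-wise independence, for $k=\mathrm{poly}(1/\epsilon)$. Wimmer discusses the two results side by side, and they have an evident common generalization.

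*Definition 1.1.* A distribution $\mathcal D$ on $\{0,1\}^n$ is *$k$-wise exchangeable* if the law of $(x_{i_1},\dots,x_{i_k})$ is the same for all choices of distinct indices $i_1,\dots,i_k$.

The case $k=n$ is permutation invariance. Permutation-invariant distributions are mixtures of Hamming levels, on each of which halfspaces are close to polynomials of constant degree. One might therefore expect a constant $k$ to suffice. We show that it does for examples with a constant fraction of zeros and of ones. Sparse examples, however, can carry a hard learning problem until $k$ reaches $n^{1/2-o(1)}$.

### 1.1. The Learning Framework

We use the framework of Wimmer [2016]. The learner knows $\mathcal D$ and sees examples $(x,t(x))$, where $x\sim\mathcal D$ and $t:\{0,1\}^n\to\{-1,1\}$ is arbitrary. Let $\mathrm{opt}$ be the least error of a halfspace. The goal is a hypothesis of error at most $\mathrm{opt}+\epsilon$. Corollary 3.2 uses the common variant in which labels may be random.

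A *statistical query* (SQ) algorithm [Kearns 1998] does not see examples. It submits functions $\phi(x,b)\in[-1,1]$ and receives $\mathbf E[\phi(x,t(x))]$ up to an adversarial error of at most $\tau$, the *tolerance*.

A linear space $V$ of functions *$\epsilon$-approximates halfspaces under $\mathcal D$* if for every halfspace $f$ some $p\in V$ has $\mathbf E_{\mathcal D}|f-p|\le\epsilon$.

## 2. EARLIER ALGORITHMS AND LOWER BOUNDS

Kalai et al. [2008] showed that $L_1$ regression turns approximation into learning. If $N$ efficiently computable features span a space that $\epsilon$-approximates halfspaces, then error $\mathrm{opt}+O(\epsilon)$ is achievable in time $\mathrm{poly}(n,N,1/\epsilon)$. Feldman and Kothari [2015] state this for general features.

Wimmer's algorithm in effect uses the functions that agree with a low-degree polynomial on each Hamming level. This space does not depend on $\mathcal D$. Feldman and Kothari [2015] showed that one polynomial for all levels is not enough, even for disjunctions. Under the Gaussian distribution, the SQ complexity of halfspaces is now known to be $n^{\tilde\Theta(1/\epsilon^2)}$ [Diakonikolas et al. 2021; Pesenti et al. 2026]. We study the hypothesis on $\mathcal D$ and do not optimize the dependence on $\epsilon$.

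For arbitrary distributions, Esfandiari and Hajiaghayi [2027] learn in time $2^{O(n/\log\log n)}$, and quasi-polynomial SQ lower bounds hold at constant error [Daniely 2016; Diakonikolas and Kane 2022]. Our hard problem is of the same kind as those. It combines the parity approximation of Aspnes et al. [1994] with the argument of Blum et al. [1994]. The new step is placing it inside a distribution with exact symmetry of high order. Klivans and Sherstov [2010] proved exponential lower bounds for fixed feature spaces when the distribution is unrestricted. Like theirs, our bound for fixed features uses a dual witness.

The closest notion to Definition 1.1 is the bounded indistinguishability of Bogdanov et al. [2016]. A distribution is $k$-wise exchangeable exactly when it is $k$-wise indistinguishable from its symmetrization. The scale $\sqrt n$ appears in their work as the approximate degree of OR [Nisan and Szegedy 1994]. Dual polynomials for OR, such as those of Bogdanov et al. [2019], give indistinguishable pairs. We need more: one member of the pair must be symmetric, and the other must be close to a prescribed asymmetric distribution. We know of no earlier learning results under Definition 1.1.

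## 3. OVERVIEW OF RESULTS

Our main result is the following.

**THEOREM 3.1.** *For every $0<\eta<1/4$ there are $c_\eta,R_\eta>0$ with the following property. Suppose $R=\sqrt n/k\ge R_\eta$, and let $N=R^{c_\eta\log R/\log\log R}$. There is a $k$-wise exchangeable $\mathcal D$ on $\{0,1\}^n$ under which no SQ algorithm, making at most $N$ queries of tolerance $1/N$, achieves error below $1/2-\eta$ with probability at least $1/2$ for every target with $\mathrm{opt}\le\eta$.*

For $k\le n^{1/2-\gamma}$ this gives $N=n^{\Omega(\log n/\log\log n)}$. The construction is efficient, so it also applies beyond SQ algorithms.

**COROLLARY 3.2.** *Fix $0<\gamma<1/2$. Suppose halfspaces can be learned to error $\mathrm{opt}+1/20$ in polynomial time, with random labels, under every $\lfloor n^{1/2-\gamma}\rfloor$-wise exchangeable distribution. Then parities on $m$ bits with noise rate $1/20$ can be learned in time $2^{O(\sqrt{m\log m})}$. If the first learner uses advice depending on $\mathcal D$, the second is nonuniform.*

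The best known time for noisy parity is $2^{O(m/\log m)}$ [Blum et al. 2003]. Both results rest on the next construction. For $A\subseteq[n]$, let $\nu_{A,\delta}$ be the product distribution with bias $\delta$ on $A$ and bias $0$ elsewhere.

**THEOREM 3.3.** *There is an absolute $c>0$ such that, if $0<\eta<1$ and $1/n\le\delta\le c\eta^{3/2}/(k\sqrt n)$, then for every $A$ some $k$-wise exchangeable $\mathcal D$ satisfies $\mathcal D\ge(1-\eta)\nu_{A,\delta}$ pointwise.*

Fixed feature spaces need nearly full symmetry.

**THEOREM 3.4.** *There are absolute $\epsilon_0,c>0$ such that the following holds for even $n$. If one space $V$ $\epsilon_0$-approximates halfspaces under every $k$-wise exchangeable distribution on $\{0,1\}^n$, then*
$$\dim V\ge c\,n^{-1/2}\exp\big(c\sqrt{n/k}\big).$$

Finally, the exponent $1/2$ in Theorem 3.1 cannot be raised.

**THEOREM 3.5.** *Let $0<\epsilon<1/2$, let $\mathcal D$ be $k$-wise exchangeable, and put $h_*=C_1n/(\epsilon^8k^2)$ for a suitable absolute constant $C_1$. There are $N=n^{O(\epsilon^{-4}+h_*)}$ features, depending on $\mathcal D$, whose span $\epsilon$-approximates halfspaces under $\mathcal D$. Each is the indicator of a conjunction of literals and at most four halfspaces. If every string in the support of $\mathcal D$ has at least $h_*$ ones and $h_*$ zeros, then $N=n^{O(\epsilon^{-4})}$ suffices.*

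**COROLLARY 3.6.** *If $k\ge\sqrt n/\epsilon^2$, halfspaces are agnostically learnable under every known $k$-wise exchangeable $\mathcal D$ with $n^{O(1/\epsilon^4)}$ statistical queries of tolerance $n^{-O(1/\epsilon^4)}$. They are also learnable from examples in time $n^{O(1/\epsilon^4)}$, given advice depending only on $\mathcal D$ and $\epsilon$. For fixed $\epsilon$, both tasks have polynomial complexity whenever $k=\Omega(\sqrt n)$.*

Thus at $k=\sqrt n$ and small fixed $\epsilon$, features chosen for the distribution number $\mathrm{poly}(n)$, while fixed features must number $\exp(\Omega(n^{1/4}))$. We do not show how to compute the advice efficiently. Our bounds also leave open a range of width $n^{o(1)}$ just below $k=\sqrt n$.

## 4. PRELIMINARIES

We write $|x|$ for Hamming weight, $x_S=\prod_{i\in S}x_i$, $\mathcal U_h$ for the uniform distribution on the level $|x|=h$, and $\mu_p$ for the $p$-biased product distribution. We identify strings with subsets of $[n]$. The letters $C,c$ denote positive absolute constants that may change from line to line.

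### 4.1. Test Polynomials

Let $\bar{\mathcal D}=\sum_h\mathcal D(|x|=h)\,\mathcal U_h$. Then $\mathcal D$ is $k$-wise exchangeable if and only if $\mathcal D$ and $\bar{\mathcal D}$ agree on all polynomials of degree at most $k$.

A *test polynomial* is a polynomial of degree at most $k$ that is nonnegative on the cube and has mean $1$ on every level.

**LEMMA 4.1.** *Let $0<\alpha<1$, and let $\nu$ be a distribution with $\mathbf E_\nu P\le1/\alpha$ for every test polynomial $P$. Then some $k$-wise exchangeable $\mathcal D$ satisfies $\mathcal D\ge\alpha\nu$.*

PROOF. Let $\mathcal Q$ be the space of polynomials of degree at most $k$ with mean zero on every level. It contains $x_S-x_{S'}$ whenever $|S|=|S'|\le k$, so any distribution that annihilates $\mathcal Q$ is $k$-wise exchangeable.

Suppose no distribution of the form $\alpha\nu+(1-\alpha)\mu$ annihilates $\mathcal Q$. By separation, some $Q\in\mathcal Q$ has $\alpha\mathbf E_\nu Q+(1-\alpha)\min Q>0$. Since $Q\ne0$ has mean zero, we may scale it so that $\min Q=-1$. Then $1+Q$ is a test polynomial with $\mathbf E_\nu[1+Q]>1/\alpha$. $\square$

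### 4.2. Standard Facts

**FACT 4.2 (Chebyshev).** *A polynomial of degree $k$ bounded by $1$ on $[-1,1]$ is bounded by $e^{k\sqrt{2u}}$ on $[-1-u,1+u]$.*

**FACT 4.3 ([O'Donnell 2014, Chapter 10]).** *For $1/8\le p\le1/4$, every polynomial of degree $k$ satisfies $\|P\|_{L_2(\mu_p)}\le C^k\|P\|_{L_1(\mu_p)}$.*

**FACT 4.4.** *If $\varphi$ has degree at most $k$ and takes values in $[0,1]$ at the integers of $[-r,r]$, then $|\varphi(j)-\varphi(0)|\le Ck|j|/r$ for integers $|j|\le r/2$.*

PROOF. Let $\beta>0$ be the difference. By Jackson's theorem, some polynomial of degree $O(1/\beta)$ maps $[0,1]$ into $[-1/3,4/3]$ and sends $\varphi(0),\varphi(j)$ to within $1/3$ of $0,1$ respectively. Compose it with $\varphi$. By Nayak and Wu [1999, Theorem 1.1], a polynomial on $2r$ bits with this range that separates weights $r$ and $r+j$ in this way has degree $\Omega(r/|j|)$. Hence $k/\beta=\Omega(r/|j|)$. $\square$

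**FACT 4.5.** *Let $V$ be a space of dimension at most $N$ of functions on a finite measure space, and let $\beta>0$. There are a set $E$ whose complement has measure at most $\beta$, and functions $e_1,\dots,e_N$ with $\|e_i\|_1\le1$ and $\|e_i\|_\infty\le N/\beta$, such that each $q\in V$ satisfies $q\mathbf 1_E=\sum_ic_ie_i$ almost everywhere with $|c_i|\le\|q\|_1$.*

PROOF. Take an Auerbach basis $(e_i')$ of $V$ in the $L_1$ norm. Put $E=\{\sum_i|e_i'|\le N/\beta\}$ and $e_i=e_i'\mathbf 1_E$, and apply Markov's inequality. $\square$

## 5. HIDING A SPARSE DISTRIBUTION

By Lemma 4.1, Theorem 3.3 follows from a Harnack-type inequality: a test polynomial cannot be much larger than $1$ on a sparse product distribution.

**THEOREM 5.1.** *If $P$ is a test polynomial and $1/n\le\delta\le1/(100k\sqrt n)$, then*
$$\mathbf E_{\nu_{A,\delta}}P\le\exp\big(C(k\delta\sqrt n)^{2/3}\big).$$

The proof plays two effects against each other. Low degree allows us to add background noise at little cost. In the presence of noise, positivity allows us to double the signal. We repeat until the signal is large enough for hypercontractivity to apply.

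PROOF. The hypothesis gives $k\le\sqrt n/100$. We now let $\delta$ vary in $[0,1/8]$. Let $F(p,\delta)$ be the mean of $P$ under the product distribution with bias $p+\delta$ on $A$ and $p$ elsewhere. This is a polynomial of degree at most $k$ in $p$. Also $F(p,0)=1$, since $\mu_p$ is a mixture of levels. Put
$$G(\delta)=\max\Big\{0,\ \max_{0\le p\le1/4}\log F(p,\delta)\Big\}.$$

*Adding noise.* For $0<p_0\le1/8$, Fact 4.2 gives
$$G(\delta)\le\max\Big\{0,\ \max_{p_0\le p\le1/4}\log F(p,\delta)\Big\}+6k\sqrt{p_0}.\tag{1}$$

*Large signals.* For $1/8\le p\le1/4$, Fact 4.3 and Cauchy–Schwarz give $F(p,\delta)\le C^k\big(1+\delta^2/(p(1-p))\big)^{n/2}$. By (1),
$$G(\delta)\le C(k+n\delta^2).\tag{2}$$

*Doubling the signal.* Suppose $20\delta\le p\le1/4$. Because $P\ge0$, the function
$$\Lambda(\theta)=\log\mathbf E_{\mu_p}\big[P\,e^{\theta(|x\cap A|-p|A|)}\big]$$
is convex, and $\Lambda(0)=0$. Let $\theta_\delta=\mathrm{logit}(p+\delta)-\mathrm{logit}(p)$, where $\mathrm{logit}(u)=\log\frac u{1-u}$. Tilting by $\theta_\delta$ changes the bias on $A$ to $p+\delta$, so
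$$\Lambda(\theta_\delta)=\log F(p,\delta)+|A|\log\mathbf E_{\mu_p}e^{\theta_\delta(x_1-p)}.$$
The same identity holds with $2\delta$ in place of $\delta$. For a tilt $0\le\theta\le1$, the last logarithm lies in $[0,p\theta^2]$.

On $[p,1.1p]$, the derivative of logit lies between $1/(1.1p(1-p))$ and $1/(p(1-p))$. Hence $\theta_\delta\le0.55\,\theta_{2\delta}$ and $\theta_{2\delta}\le3\delta/p\le1$. Convexity now gives
$$\log F(p,\delta)\le\frac{\theta_\delta}{\theta_{2\delta}}\Lambda(\theta_{2\delta})\le0.55\,G(2\delta)+5n\delta^2/p.\tag{3}$$

*Induction.* Put $a(\delta)=(k^2n\delta^2)^{1/3}$ and $\delta_*=\frac15\sqrt{k/n}$. For $1/n\le\delta\le\delta_*$, take $p_0=(a(\delta)/k)^2$. Then
$$p_0\le1/8,\qquad\delta/p_0=\big(k^2/(n^2\delta)\big)^{1/3}\le1/20,\qquad k\sqrt{p_0}=n\delta^2/p_0=a(\delta).$$
Combining (1) and (3),
$$G(\delta)\le0.55\,G(2\delta)+11a(\delta).$$
For $\delta_*<\delta\le2\delta_*$, (2) gives $G(\delta)\le Ca(\delta)$. Since $a(2\delta)=2^{2/3}a(\delta)$ and $0.55\cdot2^{2/3}<0.9$, downward induction gives $G(\delta)\le C'a(\delta)$ throughout $[1/n,2\delta_*]$. This interval contains the $\delta$ of the theorem, and $\mathbf E_{\nu_{A,\delta}}P=F(0,\delta)$. $\square$

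Under the hypothesis of Theorem 3.3, the bound is at most $e^\eta\le1/(1-\eta)$. Lemma 4.1 then proves that theorem.

## 6. FIXED FEATURE SPACES

We prove Theorem 3.4. The idea is that, even for $k$ close to $n$, the Hamming weight of an example can reveal a secret linear form of that example.

Put $K=\gamma(n/k)^{1/4}$, $T=\lceil BK\rceil$, and $r=\lceil C'kT^2\rceil$. Here $C'$ and $B$ are large constants and $\gamma$ is a small constant, chosen in that order. We may assume that $K$ exceeds a large constant, since otherwise the theorem is trivial. Note that $K^2r/n=O(C'B^2\gamma^4)$ is as small as we wish.

### 6.1. Information in the Weight

Draw $z\sim\mathcal U_{n/2}$. Let $S$ consist of $r$ random ones and $r$ random zeros of $z$. For $|t|\le r$, obtain $x^t$ by overwriting $S$ with a uniform string of weight $r+t$. By symmetry, $x^t\sim\mathcal U_{n/2+t}$.

**LEMMA 6.1.** *Let $\tau\in\{-T,\dots,T\}$ be any randomized function of $z$. Some $k$-wise exchangeable distribution is pointwise at least half the law of $x^\tau$.*

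PROOF. Let $P$ be a test polynomial, and put $\varphi_j(t)=\mathbf E[\mathbf 1[\tau=j]\,P(x^t)]$. Symmetrizing over $S$ shows that $\varphi_j$ is a polynomial of degree at most $k$. For integers $|t|\le r$, the values $\varphi_j(t)$ are nonnegative and sum over $j$ to $1$. By Fact 4.4,
$$\mathbf E\,P(x^\tau)=\sum_j\varphi_j(j)\le1+(2T+1)\,CkT/r\le2.$$
Apply Lemma 4.1. $\square$

### 6.2. Nearly Orthogonal Witnesses

For $w\in\{-1,1\}^n$, define
$$y_w(x)=\frac K{\sqrt n}\sum_iw_i(2x_i-1),\qquad f_w(x)=\mathrm{sgn}\big(|x|-n/2-y_w(x)\big).$$
Let $\phi(u)=\int\cos(\xi u)\sigma(\xi)\,d\xi$, where $\sigma$ is a fixed smooth probability density supported in $[1/4,1/2]$. Then $|\phi|\le1$, $\phi\ge1/2$ on $[-2,2]$, and $\sum_{t\in\mathbb Z}|\phi(t-y)|\le C$ for all $y$.

We work on pairs $(z,t)$ with $-T\le t<T$, under $\mathcal U_{n/2}$ times counting measure. For a function $p$ on the cube, write
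$$\tilde p(z,t)=\mathbf E[p(x^t)\mid z],\qquad\partial p(z,t)=\tilde p(z,t+1)-\tilde p(z,t).$$
Our witnesses are $g_w(z,t)=\phi(t-y_w(z))$.

**LEMMA 6.2.** *For every $w$, $\langle\partial f_w,g_w\rangle\ge3/4$.*

PROOF. For a uniform string of weight $r+t$ on a set $S$ of size $2r$, the sum $\sum_{i\in S}w_i(2x_i-1)$ has second moment at most $2r+4t^2+2$. Apply this to the new and the old contents of $S$. It follows that
$$v(z)=\max_{|t|\le T}\mathbf E\big[(y_w(x^t)-y_w(z))^2\mid z\big]$$
has mean $O(K^2r/n)$. In the same way, $\mathbf E\,y_w(z)^2\le2K^2$.

Fix $z$, write $y=y_w(z)$, and let $t_1$ be an integer nearest to $y$. For $t\ne t_1$, Markov's inequality gives
$$|\tilde f_w(z,t)-\mathrm{sgn}(t-y)|\le2v(z)/(t-y)^2.$$
Suppose $|y|\le T-2$. If all these errors were zero, then $\sum_t\partial f_w\cdot g_w$ would equal
$$\phi(t_1-1-y)\big(1+\tilde f_w(z,t_1)\big)+\phi(t_1-y)\big(1-\tilde f_w(z,t_1)\big)\ge1.$$
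The errors change the sum by $O(v(z))$. The event $|y|>T-2$ has probability $O(B^{-2})$, and on it the sum is at least $-C$. Our choice of $B$ and $\gamma$ finishes the proof. $\square$

**LEMMA 6.3.** *If $(w_i,w_i')$ takes each of its four values at least $n/8$ times, then $|\langle g_w,g_{w'}\rangle|\le2T(n+1)e^{-K^2/128}$.*

PROOF. Expand $\phi$ into exponentials. It suffices to bound $|\mathbf E\exp(i\xi y_w(z)+i\xi'y_{w'}(z))|$ by $(n+1)e^{-K^2/128}$ for $|\xi|,|\xi'|\in[1/4,1/2]$.

Put $b_j=K(\xi w_j+\xi'w_j')/\sqrt n$. The middle level has uniform measure at least $1/(n+1)$, and its indicator is the average over $\theta$ of $\exp(i\theta\sum_j(2z_j-1))$. So the expectation has modulus at most $(n+1)\max_\theta\prod_j|\cos(b_j+\theta)|$.

Pair coordinates of type $(1,1)$ with coordinates of type $(-1,1)$. In each of at least $n/8$ pairs, the two values of $b_j$ differ by $\Delta=2K\xi/\sqrt n$. Finally,
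$$|\cos u\cos(u+\Delta)|\le\cos^2(\Delta/2)\le e^{-\Delta^2/4}\le e^{-K^2/(16n)}.\qquad\square$$

PROOF OF THEOREM 3.4. Let $N=\dim V$. For each $w$, apply Lemma 6.1 with $\Pr[\tau=t\mid z]$ proportional to
$$|\phi(t-y_w(z))|+|\phi(t-1-y_w(z))|+1/T.$$
These weights sum to $O(1)$. Let $p_w\in V$ approximate $f_w$ under the resulting distribution. By Jensen's inequality,
$$\int|\partial f_w-\partial p_w|\,|g_w|\le C\epsilon_0,\qquad\|\partial p_w\|_1\le CT.$$

Apply Fact 4.5 to the space $\partial V$ with $\beta=1/16$. Since $|\partial f_w|\le2$, Lemma 6.2 gives
$$\langle\mathbf 1_E\,\partial p_w,g_w\rangle\ge3/4-1/8-C\epsilon_0\ge1/2.$$
Thus for every $w$ some $i$ has $|\langle e_i,g_w\rangle|\ge c/(NT)$. Moreover $\|e_i\|_2^2\le16N$.

Put $J=\lceil e^{K^2/128}/(n+1)\rceil$. Since $K^2\le\sqrt n$, Chernoff's bound shows that there are $J$ vectors $w$ that pairwise satisfy the hypothesis of Lemma 6.3. The Gram matrix of their witnesses has norm at most $4T$. Therefore
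$$\frac{c^2J}{N^2T^2}\le\sum_i\sum_w\langle e_i,g_w\rangle^2\le64\,TN^2.$$
As $T^3=O(n)$, we obtain $N\ge c\,n^{-1/2}e^{K^2/512}$. $\square$

## 7. APPROXIMATION ABOVE THE THRESHOLD

We prove Theorem 3.5. Section 6 exhibits the obstacle: a linear form may be tightly concentrated under $\mathcal D$, so that its sign is hard to approximate. We show that there is essentially only one direction in which this can happen on a given part of the distribution. A short list of forms then accounts for all the concentration.

Give each string with fewer than $h_*$ ones, or fewer than $h_*$ zeros, its own indicator feature. Omit those outside the support of $\mathcal D$. Complementing all bits preserves our hypotheses, so it remains to treat the bins
$$B_H=\{x:H/2<|x|\le H\},\qquad H=n/2,\ n/4,\ \dots,\quad H\ge\max(h_*,1).$$
Put $m_H=\mathbf E_{\mathcal D}[\min(|x|/H,H/|x|)^{1/2}]$, so that $\sum_Hm_H\le7$.

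Fix a bin of positive probability. Let $\nu$ be the restriction of $\mathcal D$ to it, divided by $m_H$. This measure has mass at most $2$. It suffices to approximate halfspaces on the bin to error $O(\epsilon)$ in $L_1(\nu)$, and then to rescale $\epsilon$.

Let $p=H/n$. Choose $K\in[C_3\epsilon^{-4},C_3\epsilon^{-4}+1]$ so that $K/p$ is not an integer, and let $d=2\lceil C_2K\rceil$. The large constants $C_2,C_3,C_1$ are fixed in that order.

### 7.1. Localizing the Weight

**LEMMA 7.1.** *There are nonnegative measures $\rho\ge\nu$ and $\bar\rho=\sum_{0<h<n}\pi_h\mathcal U_h$ that agree on all polynomials of degree at most $2d$ and satisfy*
$$\sum_h\pi_h\max(1,h/H)^j\le C^{j+1}\quad(0\le j\le2d),\qquad\sum_h\pi_h\sqrt{\frac H{\min(h,n-h)}}\le C.$$

PROOF. Let $r=\lceil\sqrt{n/H}/4\rceil$. Writing $h/n=\sin^2\vartheta$ with $0\le\vartheta\le\pi/2$, put
$$\varphi(h)=\Big(\frac{\sin r\vartheta}{r\sin\vartheta}\Big)^2.$$
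This is a polynomial in $h$ of degree $r-1$, and $0\le\varphi\le\min(1,16H/h)$ on $[0,n]$. Also $\varphi\ge1/2$ on $[0,H]$, because there either $r=1$ or $r\vartheta\le\pi/4$.

With $q=2d+2$, define
$$\omega(h)=8\,\frac hH\Big(1-\frac hn\Big)\Pr[\mathrm{Binomial}(2q-1,\varphi(h))\ge q].$$
Then $\omega\ge1$ on $(H/2,H]$. On $[0,n]$,
$$0\le\omega(h)\le8\,\frac hH\Big(1-\frac hn\Big)\min(1,64H/h)^q.\tag{4}$$
Since $H\ge h_*$ and $\deg\omega=O(d\sqrt{n/H})$, we have $\deg\omega+2d\le k$.

Take $\rho=\omega(|x|)\mathcal D/m_H$ and $\bar\rho=\omega(|x|)\bar{\mathcal D}/m_H$. They agree up to degree $2d$ by exchangeability. By (4),
$$\omega(h)\max(1,h/H)^j\le C^{j+1}\min(h/H,H/h)^{1/2},$$
and $\omega(h)\sqrt{H/\min(h,n-h)}$ obeys the same bound with $j=0$. Averaging over $h$ gives both estimates. $\square$

### 7.2. Tame Linear Forms

Let $\psi(t)=\max(-1,\min(1,t))$. Call $u\in\mathbb R^n$ *tame* if
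$$\sum_i\psi(u_i)=0,\qquad\sum_i\psi(u_i)^2\le K/p.$$
For tame $u$, put
$$I=\{i:|u_i|>1\},\quad Z=\sum_i\psi(u_i)x_i,\quad X=|x\cap I|,\quad\beta_T=\sum_{i\in T}(u_i-\psi(u_i)).$$
Then $u\cdot x=Z+\beta_{x\cap I}$ and $|I|\le K/p$.

On level $h$ we have $\mathbf E\binom Xj\le(Kh/H)^j/j!$. By Hoeffding [1963], sampling with replacement can only increase exponential moments. Hence for $|\lambda|\le1$,
$$\mathbf E_{\mathcal U_h}e^{\lambda Z}\le\Big(\frac1n\sum_ie^{\lambda\psi(u_i)}\Big)^h\le e^{\lambda^2Kh/H}.$$
Take $\lambda=\pm\max(1,h/H)^{-1/2}$ and apply Lemma 7.1. For an absolute $C_0\ge1$ and all $j\le2d$, under both $\rho$ and $\bar\rho$,
$$\int Z^j\le e^KC_0^{j+1}j!\quad(j\text{ even}),\qquad\int\binom Xj\le C_0^{j+1}K^j/j!.\tag{5}$$

Put $\xi=1/(8C_0)$. Call a smooth function $\Theta$ *slow* if $|\Theta^{(j)}|\le\xi^j$ for all $j\ge0$.

**LEMMA 7.2.** *Let $u$ be tame, $\Theta$ slow, and $g$ any real function on the cube. Then*
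$$P(x)=\sum_{j<d}\frac{Z^j}{j!}\sum_{\substack{S\subseteq I\\|S|<d}}x_S\sum_{T\subseteq S}(-1)^{|S\setminus T|}\,\Theta^{(j)}(\beta_T+g(x))\tag{6}$$
*is within $e^{-K}$ of $\Theta(u\cdot x+g(x))$ in both $L_1(\rho)$ and $L_1(\bar\rho)$.*

PROOF. Expand $\Theta(Z+\beta_{x\cap I}+g)$ in powers of $Z$. The Taylor remainder is at most $(\xi Z)^d/d!$. By (5), its integral is at most $C_0e^K8^{-d}$.

If $X<d$, Möbius inversion shows that the inner double sum in (6) equals $\Theta^{(j)}(\beta_{x\cap I}+g)$. Otherwise it differs from this value by at most
$$\xi^j\Big(1+\sum_{i<d}2^i\binom Xi\Big)\le\xi^j3^d\binom Xd,$$
where we used $\binom Xi\le\binom Xd\binom di$. The total error from this source is at most $3^d\binom Xd\sum_{j<d}(\xi|Z|)^j/j!$.

By (5), the last sum has $L_2$ norm at most $2C_0e^{K/2}$. Counting pairs of $d$-sets by their union gives
$$\int\binom Xd^2\le9^d\sum_{j=d}^{2d}\int\binom Xj\le2C_0\,(9eC_0K/d)^d.$$
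Cauchy–Schwarz finishes the proof when $C_2$ is large. $\square$

We use Fourier mollification, as in Diakonikolas et al. [2010]. Let $\kappa$ be the probability density proportional to $(\sin(\xi t/4)/t)^4$. Put
$$\zeta(t)=(1+|t|)^{-2},\qquad\Phi=\kappa*\mathrm{sgn},\qquad\Psi=\kappa*\zeta.$$
The Fourier transform of $\kappa$ is supported in $[-\xi,\xi]$, so Bernstein's inequality gives $\|\kappa^{(j)}\|_1\le\xi^j$. Hence $\Phi$ and $\Psi$ are slow, and every $\Phi^{(j)}$ has total variation at most $2$. Since $\kappa(t)=O(t^{-4})$,
$$|\Phi-\mathrm{sgn}|\le C\zeta,\qquad c\zeta\le\Psi\le C\zeta.$$

**LEMMA 7.3.** *If $u$ is tame and $\sum_i\psi(u_i)^2=K/p$, then $\int\zeta(u\cdot x+\theta)\,d\nu\le C/\sqrt K$ for every $\theta$.*

PROOF. We first work on level $h$, with $h'=\min(h,n-h)$. Sample the level by choosing $h'$ disjoint random pairs $(a_j,b_j)$ and placing a one in a random member of each pair. Fill the remaining coordinates with zeros if $h\le n/2$, and with ones otherwise.

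The Kolmogorov–Rogozin inequality [Rogozin 1961] implies that $\sum_j\pm c_j$, with independent uniform signs, lies in any unit interval with probability at most $C(\sum_j\min(c_j^2,1))^{-1/2}$. So, given the pairs, $u\cdot x$ lies in any unit interval with probability at most $C/\sqrt Y$, where
$$Y=\sum_jY_j,\qquad Y_j=\big(\psi(u_{a_j})-\psi(u_{b_j})\big)^2/4\in[0,1].$$

Since $\sum_i\psi(u_i)=0$, we have $\mathbf EY\ge Kh'/(2H)$. Also $\mathbf E[Y_1Y_2]\le\frac{n(n-1)}{(n-2)(n-3)}(\mathbf EY_1)^2$ and $\mathbf EY\le n$, so $\mathrm{Var}\,Y=O(\mathbf EY)$. By Chebyshev's inequality, every unit interval has probability $O(\sqrt{H/(Kh')})$.

Summing over unit intervals and using Lemma 7.1 gives $\int\Psi(u\cdot x+\theta)\,d\bar\rho\le C/\sqrt K$. For constant $g$, (6) is a polynomial of degree less than $2d$. By Lemma 7.2, the integral therefore changes by at most $2e^{-K}$ when $\bar\rho$ is replaced by $\rho$. Finally, $\nu\le\rho$ and $\zeta\le C\Psi$. $\square$

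### 7.3. A Short List of Forms

If $\nu$ has mass at most $\epsilon$, we approximate by zero on the bin. Otherwise, represent each halfspace by an affine form $L$ that vanishes nowhere on the cube, and scale $L$ so that
$$\int\zeta(L)\,d\nu=\epsilon.$$
This gives a set $\mathcal L$ of $2^{O(n^2)}$ forms.

Say that $L'$ *covers* $L$ if the linear part of $aL-bL'$ is tame for some $a\in[1/2,1]$ and $b\in\mathbb R$. Every form covers itself.

**LEMMA 7.4.** *If $\int\zeta(L)\zeta(L')\,d\nu\ge\epsilon^2/8$, then one of $L,L'$ covers the other.*

PROOF. Let $L_\varphi=L\cos\varphi+L'\sin\varphi$, with linear part $u_\varphi$. Let $s(\varphi)$ be the least $s\ge1$ such that $\sum_i\psi(u_{\varphi,i}/s)^2\le K/p$. This sum is jointly continuous, is nonincreasing in $s$, and strictly decreases wherever its value is not an integer. Since $K/p$ is not an integer, $s(\varphi)$ is continuous.

The continuous function $\sum_i\psi(u_{\varphi,i}/s(\varphi))$ takes opposite values at $0$ and $\pi$. So it vanishes at some $\varphi$, and there $u_\varphi/s(\varphi)$ is tame.

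If $s(\varphi)>1$, then Lemma 7.3 applies to this vector. But $\zeta(L)\zeta(L')\le\zeta(L_\varphi)\le\zeta(L_\varphi/s(\varphi))$, so $\epsilon^2/8\le C/\sqrt K$. This contradicts the choice of $C_3$.

Thus $u_\varphi$ is tame, and so is $-u_\varphi$. One of $|\cos\varphi|,|\sin\varphi|$ is at least $1/2$, which gives the claim. $\square$

**LEMMA 7.5.** *Some set of $O(n^2/\epsilon)$ forms covers all of $\mathcal L$.*

PROOF. Take any $r=\lceil3/\epsilon\rceil$ forms. Numbers $z_i\in[0,1]$ satisfy $\sum_iz_i-\sum_{i<j}z_iz_j\le1$. Integrate this with $z_i=\zeta(L_i)$. Since $\nu$ has mass at most $2$, some pair has $\int\zeta(L_i)\zeta(L_j)\,d\nu\ge1/\binom r2\ge\epsilon^2/8$.

Join two forms if one covers the other. By Lemma 7.4, this graph has no independent set of size $r$. By Turán's theorem, any $t$ forms induce average degree at least $t/r-1$. So one of them covers at least $t/(2r)$ of them, counting itself. Choosing greedily takes $O(r\log|\mathcal L|)$ steps. $\square$

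PROOF OF THEOREM 3.5. Let $Q=n^{Cd}$. For each form $L'$ on the list, split the real line at quantiles of $L'$ into $O(Q)$ intervals $J$. We can arrange that each is either a single point or has $\nu(L'\in J)\le1/Q$. The features for this bin are
$$\mathbf 1[x\in B_H]\cdot\mathbf 1[L'(x)\in J]\cdot x_S,\qquad|S|<2d.$$
There are $n^{O(d)}=n^{O(\epsilon^{-4})}$ of them.

Given $L\in\mathcal L$, choose $L'$ on the list that covers it. Write $aL=u\cdot x+g$, where $u$ is tame and $g$ is an affine function of $L'$. Then
$$\int|\mathrm{sgn}L-\Phi(aL)|\,d\nu\le C\int\zeta(aL)\,d\nu\le4C\epsilon.$$
Lemma 7.2 replaces $\Phi(aL)$ by (6), at a cost of $e^{-K}\le\epsilon$.

In (6), replace $L'(x)$ by a fixed point of the interval containing it. By the bound on total variation, each factor $\Phi^{(j)}(\beta_T+g)$ changes by at most $2/Q$ in $L_1(\nu)$. The remaining factors have absolute values summing to $n^{O(d)}$, so this step costs at most $\epsilon$. The resulting function, restricted to the bin, lies in the span of the features. $\square$

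## 8. APPLICATIONS TO LEARNING

### 8.1. The Hard Distribution

Fix a small rational $\eta>0$. Divide $m=b2^b$ bits into $s=2^b$ groups of size $b$. For $T\subseteq[m]$, let $\chi_T$ be the parity character on $\mathbb F_2^m$. Put $d=\lceil\sqrt{s/\eta}\rceil$ and $W=s^{2d}$. Let $\mathcal M$ be the family of sets that meet at most $d$ groups. Then $M=|\mathcal M|\le W$.

**LEMMA 8.1 (after Aspnes et al. [1994]).** *For every $T$ there are integers $(w_S)_{S\in\mathcal M}$ with $\sum_S|w_S|\le W$ such that $\chi_T(y)\sum_Sw_S\chi_S(y)\ge1$ for all but an $\eta$ fraction of $y$.*

PROOF. Let $T_1,\dots,T_r$ be the nonempty intersections of $T$ with the groups. Then $\sigma=\sum_i\chi_{T_i}$ is a sum of $r\le s$ independent signs, and $\chi_T=(-1)^{(r-\sigma)/2}$.

Take the product of $\sigma-j$ over all integers $j\not\equiv r\pmod2$ with $|j|\le\min(r,d-1)$. It has at most $d$ factors, and its coefficients have absolute sum at most $(2s)^d\le W$. Its values are nonzero integers. Up to a global sign, they have the sign of $\chi_T$ whenever $|\sigma|<d$. Finally, $\Pr[|\sigma|\ge d]\le s/d^2\le\eta$. $\square$

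Choose disjoint blocks $I_{S,1},I_{S,-1}\subseteq[n]$ for $S\in\mathcal M$, each of size $\ell=\lfloor n/(2M)\rfloor$. Put
$$A_y=\bigcup_SI_{S,\chi_S(y)},\qquad\lambda=\lceil4W^3/\eta\rceil,\qquad\delta=\lambda/\ell.$$
If $\sqrt n/k\ge C_\eta W^4$, Theorem 3.3 supplies a $k$-wise exchangeable $\mathcal D_0\ge(1-\eta)\nu_{A_0,\delta}$.

Let $\Gamma_y$ be the set of strings supported in $A_y$ whose weight in each block of $A_y$ is within $\lambda/(2W)$ of $\lambda$. These sets are disjoint, since $\mathcal M$ contains the singletons. Chebyshev's inequality and a union bound give $\mathcal D_0(\Gamma_0)\ge1-2\eta$.

For $x\in\Gamma_y$, the linear form
$$L_T(x)=\sum_Sw_S\big(|x\cap I_{S,1}|-|x\cap I_{S,-1}|\big)$$
is within $\lambda/2$ of $\lambda\sum_Sw_S\chi_S(y)$. So it has sign $\chi_T(y)$ for all but an $\eta$ fraction of $y$.

Let $\pi_y$ swap $I_{S,1}$ and $I_{S,-1}$, by fixed bijections, for each $S$ with $\chi_S(y)=-1$. Then $\pi_y\pi_{y'}=\pi_{y+y'}$ and $\pi_y\Gamma_{y'}=\Gamma_{y+y'}$. Define
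$$\mathcal D=2^{-m}\sum_y\pi_y\mathcal D_0.$$
This distribution is $k$-wise exchangeable. It gives all the sets $\Gamma_y$ the same mass, and it gives their union $\Gamma$ mass at least $1-2\eta$.

### 8.2. Lower Bounds

PROOF OF THEOREM 3.1. Take the largest $b$ with $C_\eta W^4\le R$. Since $\log W=\Theta_\eta(b2^{b/2})$, we have $m=\Theta_\eta(\log^2R/\log\log R)$.

Let $g_T$ equal $\chi_T(y)$ on $\Gamma_y$ and zero outside $\Gamma$. The target $t_T=g_T+\mathbf 1_{\Gamma^c}$ has $\mathrm{opt}\le3\eta$, as witnessed by $\mathrm{sgn}L_T$. The $2^m$ functions $g_T$ are orthogonal in $L_2(\mathcal D)$ and have norm at most $1$.

Fix the coins of an algorithm making at most $2^{m/4}$ queries of tolerance $\tau=2^{-m/4}$. Write each query as $\phi_0(x)+t(x)\phi_1(x)$, where $|\phi_1|\le1$. Answer it with $\mathbf E[\phi_0+\mathbf 1_{\Gamma^c}\phi_1]$. This answer is legal for $t_T$ unless $|\langle\phi_1,g_T\rangle|>\tau$. By Bessel's inequality, it is illegal for at most $2^{m/2}$ sets $T$. Likewise, the final hypothesis $h$ has $|\langle h,g_T\rangle|\le\tau$ for all but $2^{m/2}$ sets.

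So for all but a $2^{1-m/4}$ fraction of the sets $T$, every answer is legal and $h$ has error at least $(1-2\eta-\tau)/2$. Average over the coins, and run the construction with a rational number in $[\eta/4,\eta/3]$ in place of $\eta$. $\square$

PROOF OF COROLLARY 3.2. Take $\eta=1/60$. Pad the parity instance to length $m=b2^b$, and choose $n=W^{O(1/\gamma)}=2^{O(\sqrt{m\log m})}$ large enough for the construction.

By averaging, $\mathcal D_0$ may be taken invariant under permutations of $A_0$ and of its complement. It is then described by $O(n^2)$ orbit masses. Exchangeability and the inequality $\mathcal D_0\ge(1-\eta)\nu_{A_0,\delta}$ form a rational linear program of polynomial size in these masses. Hence we can sample $\mathcal D_0$ in expected polynomial time.

Given a noisy parity example at $y$, draw $x\sim\pi_y\mathcal D_0$ and keep the label. The new examples have marginal $\mathcal D$ and $\mathrm{opt}\le1/20+3\eta=1/10$. The learner returns $h$ with error at most $3/20$. So evaluating $h$ on a fresh sample from $\pi_y\mathcal D_0$ predicts $\chi_T(y)$, for uniform $y$, with error at most $1/5$.

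The product of the predictions at $y$ and $y+e_i$ equals $\chi_T(e_i)$ with probability at least $3/5$. Majority votes recover $T$. $\square$

### 8.3. The Matching Upper Bound

PROOF OF COROLLARY 3.6. If $k\ge\sqrt n/\epsilon^2$, then $h_*=O(\epsilon^{-4})$. If $k=\Omega(\sqrt n)$ and $\epsilon$ is fixed, then $h_*=O(1)$. Let $N$ be the number of features in Theorem 3.5.

Every halfspace on the cube has integer weights of $O(n\log n)$ bits [Muroga 1971]. The features can therefore be supplied as advice and evaluated in polynomial time. The regression algorithm of Kalai et al. [2008] then gives the claim for examples.

For statistical queries, apply Fact 4.5 to the span of the features with $\beta=\epsilon$. Every halfspace is within $2\epsilon$ in $L_1(\mathcal D)$ of a combination $\sum_ic_ie_i$ with $|c_i|\le2$. Using $N$ queries of tolerance $\epsilon^2/N^2$, estimate each $\mathbf E[te_i]$ to within $\epsilon/N$. These estimates determine the correlation of $t$ with every halfspace to within $4\epsilon$. Output the best halfspace, and rescale $\epsilon$. $\square$
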